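# A variance algorithm with finite termination on strongly convex quadratic splines

Claude

*Autonomous unpublished manuscript*

Davidon's termination theorem for quadratics is extended to continuously differentiable functions of $N$ variables which are quadratic between $p$ unknown hyperplanes, with Hessian eigenvalues in a known interval $[\mu,L]$, $\mu>0$. In exact arithmetic, a randomized rank-one algorithm reaches the exact minimum after an expected $N+2+O(p\sqrt\kappa\ln(2\kappa p))$ gradient evaluations, where $\kappa=L/\mu$. The bound is independent of the starting point and of the positions of the hyperplanes, any number of which may contain the minimum. For $\kappa>1$, no algorithm using function values and gradients has a worst-case expected count below $N+2+\lfloor p/4\rfloor$. A deterministic variant, which uses function values and has a larger bound, is also given.

## 1. Introduction

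The algorithm of Davidon (1968) corrects an estimate of the variance, or inverse Hessian, by a matrix of rank one after each gradient evaluation. His main result, Theorem 7, shows that it minimizes a strictly convex quadratic exactly with at most $N+2$ evaluations, provided that a safeguard on the corrections never acts. Later algorithms combine quadratic termination with positive definite estimates, still without line searches (Davidon, 1975; Powell, 1977). When the variance is not constant, the theory mostly gives rates of convergence in place of termination. An example is the doubly exponential rate of Kumada, Marumo and Takeda (2026), which assumes a Lipschitz Hessian.

Here we retain exact termination, with a bound known in advance, while allowing the variance to jump.

DEFINITION: A *spline with $p$ knots* and curvature bounds $0<\mu\le L$ is a continuously differentiable function $\phi$ on $\mathbb R^N$ with the following property. There are $p$ distinct affine hyperplanes, the *knots*, such that on each component of their complement, or *cell*, $\phi$ is a quadratic whose Hessian has its eigenvalues in $[\mu,L]$.

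Every strongly convex, continuously differentiable function which is quadratic on each of finitely many polyhedra covering $\mathbb R^N$ is of this kind. Regularized Huber regression and support vector machines with squared hinge loss supply examples. There may be $2^p$ cells, and we do not assume that $\phi$ is a sum with one term for each knot.

Newton methods which have access to the pieces terminate on important classes of splines (Madsen and Nielsen, 1990; Li and Swetits, 1993; Mangasarian, 2002). Conjugate gradient and BFGS methods have also been studied, with termination under nondegeneracy assumptions (Li, 1996; Thomas, 2007). For unknown pieces, Zhang and Sra (2025) obtain linear convergence on a broader, nonsmooth class. Charisopoulos and Davis (2022) obtain superlinear convergence for sharp semismooth functions with known minimum value. We know of no earlier bound for exact minimization of splines from gradients alone which depends only on $N$, $p$ and $\kappa=L/\mu$.

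We prove that, when $\mu$ and $L$ are given, an expected number of at most
$$N+2+240\,p\sqrt\kappa\,\ln(2\kappa p)$$
evaluations suffices. The last term is read as zero for $p=0$, which is the classical case. Thus the dimension is paid for only once. We also prove a lower bound of $N+2+\lfloor p/4\rfloor$ for $\kappa>1$, and show that some dependence on $\kappa$ is unavoidable. All counts assume exact arithmetic and, like Davidon's, include an evaluation at the minimum.

Several ingredients are borrowed. The rank reduction in Theorem 3 is Davidon's argument, used with random steps as by Lin, Ye and Zhang (2022). Theorem 1 is a standard fact about splines. Disposing of one hyperplane at a time by a sufficiently accurate approximate solution is the idea of Tardos (1986). It was carried to explicit quadratic programs by Granot and Skorin-Kapov (1990), and related bounds for linear programs are due to Vavasis and Ye (1996) and Dadush, Végh and Zambelli (2022). Milli et al. (2019) use gradients along a random line to identify the hyperplanes of a piecewise linear function.

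The additional device here is to measure the variance at points displaced from the estimated minimum in one fixed random direction. These points approach the unknown minimum nearly along a ray. They cross each knot only a few times on average, so the variance estimate needs few repairs.

## 2. The algorithm

Write $g$ for the gradient, $a$ for the location of the minimum, and $|\cdot|$ for the Euclidean norm. Integration along segments, followed by continuity for segments lying in a knot, gives
$$s\cdot y\ge\mu|s|^2,\qquad |y|\le L|s|,\qquad\text{where } y=g(x+s)-g(x). \tag{1}$$
In particular $a$ exists, is unique, and satisfies $\mu|x-a|\le|g(x)|\le L|x-a|$.

We use the accelerated gradient method of Nesterov (2004) as a subroutine. Starting from $x_0=\bar x_0=z$, it sets
$$x_{i+1}=\bar x_i-g(\bar x_i)/L,\qquad \bar x_{i+1}=x_{i+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_{i+1}-x_i).$$
Under (1) it satisfies $\phi(x_K)-\phi(a)\le\frac12(L+\mu)|z-a|^2e^{-K/\sqrt\kappa}$ (Bubeck, 2015, Theorem 3.18). For $\Lambda\ge1$, let $R_\Lambda(z)$ denote $x_K$ with $K=\lceil\sqrt\kappa\ln(2\kappa\Lambda^2)\rceil$. This costs $K$ gradient evaluations, and strong convexity gives
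$$|R_\Lambda(z)-a|\le|z-a|/\Lambda. \tag{2}$$

The inputs are:

- $x^{(0)}$, any starting point;
- $V^{(0)}$, any symmetric matrix;
- $\mu$ and $L$, the curvature bounds.

Neither the knots nor their number is supplied. Draw one standard normal vector $w$, to be kept throughout, and set $z=x^{(0)}$, $V=V^{(0)}$, $\epsilon=1$. All later random draws are fresh. Round $k=1,2,\dots$ has four steps.

**(1)** Draw $v$ uniformly from the unit ball. Put $c=z+\epsilon(k^2w+v)$ and $\eta=\epsilon/(Nk)^2$, and compute $g(c)$.

**(2)** Make the following *probe* up to $N$ times. Draw $s$ uniformly from the ball $|s|\le\eta$, and compute
$$y=g(c+s)-g(c),\qquad r=Vy-s,\qquad\rho=y\cdot r.$$
If $\rho=0$, go at once to step (3). Otherwise replace $V$ by $V-rr^{\mathsf T}/\rho$.

**(3)** Put $x^*=c-Vg(c)$ and compute $g(x^*)$. If it is zero, stop.

**(4)** Put $\epsilon^*=|g(x^*)|/\mu$. If $k=1$ or $\epsilon^*<\epsilon$, replace $(z,\epsilon)$ by $(x^*,\epsilon^*)$. Then, with $\Lambda=\kappa^2(k+1)^4$, replace $z$ by $R_\Lambda(z)$ and $\epsilon$ by $\epsilon/\Lambda$. Carry $V$ into the next round.

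No function values are used, and there are $O(N^2)$ operations for each gradient evaluation.

## 3. Analysis of the algorithm

Let knot $j$ be the zero set of $\ell_j(x)=u_j\cdot x-\beta_j$, where $|u_j|=1$. It *separates* two points if $\ell_j$ has strictly opposite signs at them. Its distance from the minimum is $\tau_j=|\ell_j(a)|$. Let $\tau(x)$ be the largest $\tau_j$ among the knots separating $x$ from $a$, or zero if there are none.

THEOREM 1. If $Q$ and $Q'$ are the quadratics of two cells, and $J$ is the set of knots separating the cells, then
$$Q'-Q=\tfrac12\sum_{j\in J}\lambda_j\ell_j^2,\qquad|\lambda_j|\le L.$$
The variances of the two cells differ by a matrix of rank at most $|J|$.

PROOF: Fix $x$ in the first cell. The points $x'$ for which the segment from $x$ to $x'$ meets an intersection of two knots lie in finitely many hyperplanes. Choose $x'$ in the second cell and outside these hyperplanes. The segment then crosses exactly the knots in $J$, once each and one at a time.

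At a crossing of knot $j$, the difference of the adjacent quadratics vanishes, with its gradient, on a relatively open part of the knot. It therefore equals $\frac12\lambda_j\ell_j^2$. The Hessians differ by $\lambda_ju_ju_j^{\mathsf T}$, so $|\lambda_j|\le L$. Summation proves the formula. The rank statement follows from $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$. *QED.*

STEP (1) selects the point at which the variance will be measured. Call a round *clean* if the closed ball of radius $\eta$ about $c$ meets no knot, and *spoiled* otherwise. The algorithm need not know which is the case.

THEOREM 2. The number $S$ of spoiled rounds satisfies $\mathbb ES\le2p/N$ and $\mathbb ES^2\le6p^2$. Almost surely no point $c$ lies on a knot.

PROOF: The unit ball contains the double cone over any equatorial section. Hence the density of $u_j\cdot v$ is at most $N/2$. Given the past, $\ell_j(c)$ therefore has a density, and the probability that $|\ell_j(c)|\le\eta$ is at most $N\eta/\epsilon=1/(Nk^2)$.

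Round $k$ is thus spoiled with conditional probability at most $p/(Nk^2)$. These bounds have a sum $q\le2p/N$. Consequently $\mathbb ES\le q$, and expanding the square gives $\mathbb ES^2\le q+q^2\le6p^2$. *QED.*

STEP (2) repairs the variance estimate, at a cost governed by the rank of its error.

THEOREM 3. Suppose that a round is clean. Let $V_T$ be the variance of the cell containing $c$, and let $V-V_T$ have rank $n$ at the start of the round. Almost surely, step (2) makes $\min(N,n+1)$ probes and ends with $V=V_T$.

PROOF: Put $D=V-V_T$. Each probe stays in the cell, so $s=V_Ty$, $r=Dy$ and $\rho=y\cdot Dy$. Since $y$ has a density and $D$ is symmetric, $\rho\ne0$ almost surely when $D\ne0$.

The new error, $D-Dyy^{\mathsf T}D/\rho$, annihilates both the null space of $D$ and the vector $y$, which is outside that space. Its rank is therefore smaller by one. After $n$ probes the error vanishes. If $n<N$, one more probe finds $\rho=0$. *QED.*

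From now on we exclude the null events in Theorems 2 and 3, and the null event that some $u_j\cdot w$ is zero.

STEP (3), in a clean round, finds the minimum of the quadratic belonging to the cell of $c$. Its error is controlled by $\tau(c)$, however far $c$ is from $a$.

THEOREM 4. In a clean round, $|x^*-a|\le p\kappa\,\tau(c)$.

PROOF: For small $t>0$, the sign of $\ell_j(a+t(c-a))$ is that of $\ell_j(a)$ if this is nonzero, and that of $\ell_j(c)$ otherwise. These points therefore lie in one cell, with quadratic $Q_0$ say. By continuity, $Q_0(a)=\phi(a)$ and $\nabla Q_0(a)=0$.

The set $J$ of knots separating that cell from $c$ is exactly the set separating $a$ from $c$. By Theorem 1, the quadratic of the cell of $c$ is
$$Q=Q_0+\tfrac12\sum_{j\in J}\lambda_j\ell_j^2. \tag{3}$$
Hence $|\nabla Q(a)|\le pL\,\tau(c)$. Theorem 3 gives $\nabla Q(x^*)=0$, so $|x^*-a|\le|\nabla Q(a)|/\mu$. *QED.*

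STEP (4) reduces the scale of the next round. Let $z_k,\epsilon_k,c_k$ be the values in step (1) of round $k$, and put $\sigma_k=k^2\epsilon_k$.

THEOREM 5. For $k\ge2$, as long as the algorithm runs,
$$|c_k-a-\sigma_kw|\le2\sigma_k/k^2,\qquad \sigma_{k+1}\le\sigma_k/36. \tag{4}$$
If a round $k\ge1$ is clean and does not stop, then
$$0<\sigma_{k+1}\le p\,\tau(c_k)/(k+1)^2. \tag{5}$$

PROOF: In any round, clean or spoiled, $|x^*-a|\le\epsilon^*$. By (2) and induction, $|z_k-a|\le\epsilon_k$ for $k\ge2$. Together with $|v|\le1$, this gives the first part of (4). For $k\ge2$ we also have $\epsilon_{k+1}\le\epsilon_k/(k+1)^4$, so $\sigma_{k+1}\le\sigma_k/(k^2(k+1)^2)\le\sigma_k/36$.

Each $\epsilon_k$ is positive, since the algorithm stops when $\epsilon^*=0$. In a clean round, Theorem 4 gives $\epsilon^*\le\kappa|x^*-a|\le p\kappa^2\tau(c_k)$. Now (5) follows from $\epsilon_{k+1}\le\epsilon^*/\Lambda$. *QED.*

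## 4. Convergence

Two quantities determine the cost. Let $m$ be the number of rounds which do not stop. Let $n_k$ be the number of knots separating $c_k$ from $c_{k+1}$, for each such round $k$.

THEOREM 6. $\ \mathbb Em^2\le25p^2$ and $\mathbb E\sum_kn_k\le6p$.

PROOF: If $p=0$, the first round is clean and stops by Theorem 4. Let $p\ge1$ and put $\omega=\max_j|u_j\cdot w|$. Each $u_j\cdot w$ is standard normal, so $\mathbb E\omega\le p$.

If knot $j$ separates $c_i$ from $a$, then $\tau_j<|u_j\cdot(c_i-a)|$. Thus (4) gives $\tau(c_i)\le(1+\omega)\sigma_i$ for $i\ge2$.

Consider a clean round $k$ which does not stop and has $(k+1)^2>p(1+\omega)$. By (5), $\tau(c_k)>0$. For every later round $i$,
$$\tau(c_i)\le(1+\omega)\sigma_{k+1}\le\frac{p(1+\omega)}{(k+1)^2}\,\tau(c_k)<\tau(c_k).$$
Each positive value of $\tau$ is one of $\tau_1,\dots,\tau_p$, so there are at most $p$ such rounds. It follows that
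$$m\le p+S+\sqrt{p(1+\omega)}.$$
By Theorem 2 and Minkowski's inequality, $(\mathbb Em^2)^{1/2}\le(1+\sqrt6+\sqrt2)p<5p$.

For the second assertion, fix $j$. Let $k_j$ be the least integer $k\ge2$ with $k^2|u_j\cdot w|\ge4$. For $k\ge k_j$, (4) gives
$$\ell_j(c_k)=\ell_j(a)+\theta_k\sigma_k\,u_j\cdot w,\qquad\tfrac12\le\theta_k\le\tfrac32.$$
Since $\sigma_{k+1}\le\sigma_k/36$, the numbers $\theta_k\sigma_k$ decrease. So $\ell_j(c_k)$ is monotone from $k_j$ onwards, and changes sign there at most once.

Knot $j$ therefore contributes at most $k_j\le2+2|u_j\cdot w|^{-1/2}$ to $\sum_kn_k$. Finally,
$$\mathbb E|u_j\cdot w|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2,$$
so $\mathbb Ek_j<6$. *QED.*

We can now state the extension of Davidon's theorem.

**THEOREM 7.** Let $\phi$ be a spline with $p$ knots and curvature bounds $\mu,L$. For every $x^{(0)}$ and every symmetric $V^{(0)}$, the algorithm stops almost surely at the exact minimum. If $p\ge1$, the expected number of gradient evaluations is at most
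$$N+2+240\,p\sqrt\kappa\,\ln(2\kappa p).$$
If $p=0$, then almost surely there are at most $N+2$ evaluations, the final variance estimate is exact, and $\mu$ and $L$ are never used.

PROOF: The case $p=0$ follows from Theorems 3 and 4. Let $p\ge1$. By Theorem 6, $m$ is finite almost surely, and the algorithm stops only where the gradient vanishes.

Every round makes two evaluations in steps (1) and (3). The first round makes at most $N$ probes. If rounds $k$ and $k+1$ are both clean, the latter makes at most $n_k+1$ probes, by Theorems 1 and 3. At most $2S$ rounds after the first fail this condition, and each makes at most $N$ probes. Step (4) of round $k$ costs at most $1+\sqrt\kappa\ln(2\kappa^5(k+1)^8)$ evaluations. The total is therefore at most
$$N+2+\sum_kn_k+2NS+4m+\sqrt\kappa\,m\big(\ln(2\kappa^5)+8\ln(m+1)\big).$$

Since $\ln t\le t-1$, we have $\ln(m+1)\le\ln(2p)+m/(2p)$. Theorem 6 then gives
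$$\mathbb Em\le5p,\qquad \mathbb E[m\ln(m+1)]\le5p\ln(2p)+12.5p.$$
With Theorems 2 and 6, the expected excess over $N+2$ is at most
$$30p+p\sqrt\kappa\,\big(5\ln2+25\ln\kappa+40\ln(2p)+100\big)\le p\sqrt\kappa\,\big(134+40\ln(2\kappa p)\big).$$
The stated bound follows because $\ln(2\kappa p)\ge\ln2$. *QED.*

For badly conditioned functions, another subroutine gives a bound polynomial in $N$, $p$ and $\ln\kappa$.

COROLLARY: If function values are also available, the ellipsoid method may be used in step (4). The expected number of evaluations is then $N+2+O(pN^2\ln(2\kappa p))$.

PROOF: The analysis requires only that a point within $\epsilon$ of $a$ be replaced by one within $\epsilon/\Lambda$. For a convex function on a ball, $K$ steps of the ellipsoid method give a point whose excess over the minimum is at most $e^{-K/(2N^2)}$ times the oscillation on the ball (Bubeck, 2015, Theorem 2.4; bisection if $N=1$). On the ball of radius $\epsilon$ about $z$, the oscillation is at most $2L\epsilon^2$. Hence $K=\lceil2N^2\ln(4\kappa\Lambda^2)\rceil$ suffices, and the count proceeds as before. *QED.*

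The next two theorems limit any further improvement. In them an algorithm is any measurable rule, possibly randomized, which chooses each point from the earlier function values and gradients. It may know $N,p,\mu,L$. Evaluations are counted up to and including the first at the minimum.

THEOREM 8. Let $N\ge1$, $p\ge0$, $0<\mu<L$ and $0<\delta<1$. For every algorithm there is a spline with at most $p$ knots and these curvature bounds on which, with probability greater than $1-\delta$, it makes at least $N+2+\lfloor p/4\rfloor$ evaluations.

PROOF: *(A) Quadratics.* This case is folklore, but we need it for randomized algorithms. Give a quadratic independent standard normal coefficients, extending the algorithm arbitrarily to such inputs, and fix the algorithm's random choices. Let $F_i$ be the affine hull of the first $i$ points $x_1,\dots,x_i$, and let $U_i$ be its space of directions.

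The observations are linear in the coefficients. Given the first $i$ of them, the quadratic therefore has a density on the affine space of quadratics consistent with them. These differ by the forms $\frac12(x-x_1)\cdot B(x-x_1)$, with $B$ symmetric and $BU_i=0$. So if $x_{i+1}\notin F_i$, then $g(x_{i+1})$ has a conditional density on a translate of $U_i^\perp$.

We claim that almost surely, when the Hessian $A$ is positive definite, $g$ has no zero in $F_i$ for $i\le N$. This is clear for $i=1$. Suppose it holds for some $i<N$; we may assume $x_{i+1}\notin F_i$. As $g$ is affine, a zero in $F_{i+1}\setminus F_i$ would put $g(x_{i+1})$ in the linear span $G$ of $g(F_i)$.

The space $G$ is determined by the observations, and has dimension at most $\dim U_i+1$. It contains $AU_i$, whose orthogonal projection on $U_i$ is all of $U_i$. Thus $G$ meets a translate of $U_i^\perp$ in dimension at most one. Since $\dim U_i^\perp\ge2$, the event has probability zero, and the claim follows.

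Finally, $x_{N+1}$ either lies in $F_N$, or has a gradient with a density on a space of positive dimension. In both cases its gradient is almost surely nonzero. By Fubini's theorem, there is a fixed quadratic with eigenvalues in $(\mu,L)$ whose minimum is almost surely missed by the first $N+1$ points.

*(B) Four more knots force one more evaluation.* Suppose that $\phi$ has all its Hessian eigenvalues in $(\mu,L)$ and that its minimum $a$ is on no knot. Suppose also that the first $n$ points miss $a$ with probability greater than $1-\delta$.

A random unit vector is almost surely not orthogonal to a given nonzero vector. Hence there are a fixed unit vector $u$ and a $\gamma>0$ such that, with probability greater than $1-\delta$, the first $n$ points miss the slab $|u\cdot(x-a)|\le3\gamma$.

Let $b$ be the quadratic B-spline with knots $0,1,2,3$. It is continuously differentiable, vanishes outside $[0,3]$, and equals $t^2/2$ on $[0,1]$. Put
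$$\phi_\xi(x)=\phi(x)+\xi\,b\big(\tfrac12+u\cdot(x-a)/\gamma\big).$$
This has at most four more knots and agrees with $\phi$ outside the slab. For small $\xi>0$ its eigenvalues remain in $(\mu,L)$. Its minimum $a_\xi$ tends to $a$ as $\xi\to0$, and so, for small $\xi$, lies in the slab and on no knot. Because $b'\ne0$ near $\frac12$, the equation $\nabla\phi_\xi(a_\xi)=0$ shows that distinct small values of $\xi$ give distinct minima.

When the first $n$ points miss the slab, the runs on $\phi$ and $\phi_\xi$ choose the same first $n+1$ points. The distribution of $x_{n+1}$ in the run on $\phi$ has only countably many atoms. Choose a small $\xi$ for which $a_\xi$ is not one of them. Then $\phi_\xi$ satisfies the hypotheses of (B) with $n+1$ in place of $n$.

Starting from (A), apply (B) $\lfloor p/4\rfloor$ times. *QED.*

For fixed $\kappa>1$ and $p\ge4$, the excess over $N+2$ in Theorem 7 is thus optimal within a factor $O(\ln p)$, uniformly in $N$.

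THEOREM 9. Let $N=1$ and $\mu=\frac12$. For every $n$ there is an $L$ such that every algorithm makes more than $n$ evaluations, with probability at least $\frac12$, on some spline with three knots and curvature bounds $\mu,L$.

PROOF: For $0<t\le1$, put $\theta=t^2/32$. Let $\psi$ equal $-2$ for $x\le\theta$, $8\theta/(t-\theta)$ at $x=3\theta$, and $0$ for $x\ge t$, with linear interpolation between. Then $\int_0^t\psi=0$, and all slopes of $\psi$ exceed $-\frac12$. The function
$$\phi_t(x)=\int_0^x\big(\zeta+1+\psi(\zeta)\big)\,d\zeta$$
is a spline with three knots and curvature at least $\frac12$. It equals $x^2/2-x$ for $x\le\theta$ and $x^2/2+x$ for $x\ge t$. Its minimum lies in $(\theta,t)$.

Take $t_1=1$ and $t_{i+1}=t_i^2/32$, and let $L$ bound the curvatures of $\phi_{t_i}$ for $i\le2^{n+1}$. The intervals $I_i=(t_{i+1},t_i)$ are disjoint.

Fix the algorithm's random choices. Until its run on $\phi_{t_i}$ enters $I_i$, every answer comes from one of the two quadratics $x^2/2\pm x$. The resulting binary tree contains fewer than $2^n$ points in its first $n$ levels. So for more than half the indices $i$, none of the first $n$ points lies in $I_i$. Averaging over the random choices completes the proof. *QED.*

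## 5. A deterministic variant

Function values allow the randomness to be removed. We use Euler's identity for homogeneous functions as a linear equation for the minimum, an idea of Jacobson and Oksman (1972). The use of successively independent approximate equations also resembles the analysis of Charisopoulos and Davis (2022). A spline is generally not homogeneous, but (3) bounds the discrepancy.

Starting with $z=x^{(0)}$, round $k$ is now as follows.

**(1′)** Evaluate $\phi$ and $g$ at $z$, stopping if $g(z)=0$. Put $\epsilon=|g(z)|/\mu$.

**(2′)** For $i=1,\dots,N$, choose $s_i$ of length $\epsilon$ orthogonal to $y_1,\dots,y_{i-1}$. Evaluate at $z+s_i$, and put $y_i=g(z+s_i)-g(z)$.

**(3′)** Find $x^*$ from the equations
$$y_i\cdot(x^*-z)=s_i\cdot g(z+s_i)-2\big(\phi(z+s_i)-\phi(z)\big),\qquad i=1,\dots,N.$$
Stop if $g(x^*)=0$.

**(4′)** Replace $z$ by $R_\Lambda(x^*)$, with $\Lambda=8k\kappa(1+\kappa)^N$.

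THEOREM 10. On a spline with $p$ knots and curvature bounds $\mu,L$, this algorithm is well defined and stops at the exact minimum. It makes at most $N+2$ evaluations if $p=0$, or if every knot contains the minimum. For every $p\ge1$ it makes at most
$$N+2+O\big(p\sqrt\kappa\,(N\ln(2\kappa)+\ln p)\big)$$
evaluations, with an absolute implied constant.

PROOF: Let $r_i$ be the component of $y_i$ orthogonal to $y_1,\dots,y_{i-1}$. By (1), $\mu\epsilon^2\le s_i\cdot y_i=s_i\cdot r_i$, so $|r_i|\ge\mu\epsilon$. The equations in (3′) are therefore nonsingular.

All points used in (1′) and (2′) lie within $2\epsilon$ of $a$. Let $\bar\tau$ be the largest $\tau_j$ not exceeding $2\epsilon$, or zero if there is none. Define
$$\Delta(x)=g(x)\cdot(x-a)-2\big(\phi(x)-\phi(a)\big).$$
The derivation of (3) applies to any point $x$ in a cell. The term $Q_0$ contributes nothing to $\Delta$, so
$$\Delta(x)=-\sum_j\lambda_j\ell_j(x)\ell_j(a),$$
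summed over the knots separating $x$ from $a$. For these knots both $|\ell_j(x)|$ and $\tau_j$ are less than $|x-a|$. Hence $|\Delta(x)|\le2pL\epsilon\bar\tau$ when $|x-a|\le2\epsilon$. By continuity this also holds on the knots.

Put $d=x^*-a$. The equations in (3′) give
$$y_i\cdot d=\Delta(z+s_i)-\Delta(z),\qquad\text{so}\qquad|y_i\cdot d|\le4pL\epsilon\bar\tau.$$
Let $\delta_i$ be the length of the projection of $d$ on the span of $y_1,\dots,y_i$, with $\delta_0=0$. Since $|y_i-r_i|\le|y_i|\le L\epsilon$,
$$\delta_i\le\delta_{i-1}+\frac{|r_i\cdot d|}{|r_i|}\le(1+\kappa)\delta_{i-1}+4p\kappa\bar\tau.$$
Thus $|d|=\delta_N\le4p\bar\tau\big((1+\kappa)^N-1\big)$. If $\bar\tau=0$ the round stops, which proves the bound $N+2$.

If $\bar\tau>0$ and $k\ge p$, then by (2) the next value of $\epsilon$ satisfies $2\epsilon^+\le2\kappa|d|/\Lambda<\bar\tau$. So $\bar\tau$ decreases strictly from round $p$ onwards, and fewer than $2p$ rounds fail to stop. Each of these costs $N+2+\lceil\sqrt\kappa\ln(2\kappa\Lambda^2)\rceil$ evaluations, with $\Lambda\le16p\kappa(1+\kappa)^N$. The last round costs at most $N+2$. *QED.*

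## 6. Conclusion

For strongly convex splines with known curvature bounds, exact termination survives jumps in the variance. With random steps, the expected extra cost has a bound independent of the dimension, the starting point and the positions of the knots.

These results concern new algorithms and say nothing about Davidon's original iteration on splines. Two of its features are given up: function values need not decrease from round to round, and $V$ need not stay positive definite. The probes are short, and no claim is made about rounding errors.

The following questions are left open:

1. Whether the factor $\ln p$ between Theorems 7 and 8 can be removed.
2. What the best dependence on $\kappa$ is.
3. Whether a deterministic algorithm can have an excess over $N+2$ which is independent of $N$ and nearly linear in $p$.
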